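# Gaussian Completion for Exact Statistical Evaluation of Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *Gaussian completion*, a method that makes the error of an estimator based on adaptively collected data normal in finite samples, up to an exponentially small discrepancy. It randomly reweights a small fraction of the observations and adds Gaussian noise whose covariance is computed from the data. If $T$ standardized scores have norm at most $\rho$ and their outer products sum to at most $(1-\epsilon)I$, the error is within $CT\exp(-c\epsilon^3/\rho^2)$ of the standard normal law in total variation. This bound is free of the dimension, needs no stability of the bandit algorithm, and allows data-dependent estimands. Hence an adaptive experiment can be converted into a draw from a normal means model with nearly $T$ parameters, at a vanishing cost in variance. We prove that no estimator improves the exponent by more than a logarithmic factor. We also obtain a confidence interval for the value of a learned policy that has a finite-sample guarantee under every clipped bandit algorithm. Under the stability condition of the cram method, it is asymptotically as short as the cram interval.

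**Key Words:** adaptive experiments, comparison of experiments, martingale central limit theorem, on-policy evaluation

## 1 Introduction

Bandit algorithms allocate treatments in many online services and health studies, and the data they collect are later used to evaluate policies. Most methods for doing so treat a standardized estimator as a normal random variable. Adaptive sampling makes this step delicate, because the variance of each observation depends on earlier observations. The usual estimators need not be normal even in the limit (Zhang et al., 2020; Hadad et al., 2021).

The cram method of Jia, Imai and Li (2024) evaluates a learned policy on the data that trained it, by writing the estimation error as a martingale. Like other methods in this area, it inherits three restrictions from the martingale central limit theorem. The accumulated conditional variance must settle down, which calls for a stability condition on the algorithm. The approximation error decays only polynomially. And the available approximations for arbitrary events, which are needed when a policy is selected from many candidates, require the dimension to be at most a small power of the sample size.

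We show that a change of estimator removes all three restrictions. Our results are as follows.

1. **Finite-sample normality** (Theorem 1). For any adapted sequence of small scores that respects a variance budget, the error of the completed estimator is normal up to an exponentially small total variation distance. The dimension is arbitrary. The conditional means and covariances are unknown and need not converge.

2. **Reduction to normal means** (Theorem 2). Suppose that unbiased scores for $\theta\in\mathbb R^d$ have average conditional covariance at most $\Sigma$ and squared standardized norm at most $D$. Typically $D$ is of order $d$. We construct an estimator whose law is within $C(T+d)\exp(-c\epsilon^3T/D)$ of $\mathcal N(\theta,(1+\epsilon)\Sigma/T)$. Every procedure for the normal model then applies to bandit data.

3. **Optimality** (Theorem 3). The exponent $\epsilon^3T/D$ is optimal up to a logarithmic factor, even for i.i.d. data. The relative price in variance of high-accuracy normality is therefore $(D/T)^{1/3}$, up to logarithms.

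4. **On-policy evaluation** (Theorem 4). A completed version of the crammed estimator gives intervals whose validity needs no stability condition. Stability affects only their length.

### Related literature

Asymptotic normality under adaptive sampling is classically derived from stability of the design (Lai and Wei, 1982). Recent work weakens this condition (Shen et al., 2026; Guo and Xu, 2026) or designs algorithms that satisfy it (Halder et al., 2026). Other methods restore asymptotic normality by adaptive weighting (Deshpande et al., 2018; Hadad et al., 2021; Zhan et al., 2021; Bibaut et al., 2021) or by stopping at a fixed information level (Lai and Siegmund, 1983). Corollary 2 makes adaptively weighted statistics normal in finite samples. For the moving target of online evaluation, Pardeshi et al. (2025) also rely on algorithmic stability.

Finite-sample guarantees are available from concentration inequalities and betting (Waudby-Smith et al., 2024). For independent data, they can be combined with asymptotic efficiency (Romano and Wolf, 2000; Austern and Mackey, 2022). These methods bound the probability of particular events. We specify the whole law of the error.

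Normal approximations to the martingale sum itself have polynomial error (Bolthausen, 1982; Cattaneo et al., 2025). In very high dimension they are confined to special sets, such as rectangles (Chernozhukov et al., 2017). The work closest to ours in spirit transforms one statistical experiment into a Gaussian one. It includes asymptotic equivalence theory (Nussbaum, 1996; Brown et al., 2004) and the reductions of Brennan et al. (2018) and Lou et al. (2024), the latter of which also start from signed kernels. Those constructions concern independent observations from specified families. To our knowledge, Theorem 2 is new even for i.i.d. observations with an unknown distribution.

We borrow several devices. The product $\prod_t(1+iu^\top x_t)$ is from McLeish (1974). Its conversion into an exponential by Poisson sampling is the Poisson estimator (see Beskos et al., 2006). Filling up unused variance with independent noise is a standard step in proofs of martingale limit theorems, and choosing multipliers by their moments recalls the wild bootstrap (Mammen, 1993). The new ingredient is a multiplier that carries its own variance charge and thereby cancels all higher-order terms at once.

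## 2 Problem formulation

Consider a contextual bandit with $K$ arms and $T$ rounds. The context $X_t$ and potential rewards $R_t(1),\dots,R_t(K)\in[0,1]$ are i.i.d. across rounds. Let $H_t$ be the history through round $t$, including the algorithm's internal randomness. The algorithm computes a policy $\hat\pi_{t-1}$ from $H_{t-1}$, draws $A_t\sim\hat\pi_{t-1}(X_t,\cdot)$, and observes $R_t=R_t(A_t)$. For a policy, or any bounded function $\pi$ of the context and action, define
$$V(\pi)=\sum_{a=1}^K\mathbb E[\pi(X,a)R(a)],$$
where the expectation is over a new unit. When the propensities are positive, the score $\pi(X_t,A_t)R_t/\hat\pi_{t-1}(X_t,A_t)$ has conditional mean $V(\pi)$ for every $\pi$ chosen before round $t$.

Our main theorem uses only this martingale structure, so we state it for general scores $z_t\in\mathbb R^d$. The analyst also generates a *clock* $E_1,\dots,E_T$ of independent standard exponential variables. This can be done after the experiment.

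**Assumption 1 (Adapted scores).** There is a filtration $(\mathcal F_t)_{t=0}^T$ such that $(z_t,E_t)$ is $\mathcal F_t$-measurable and $E_t$ is independent of $(\mathcal F_{t-1},z_t)$.

**Assumption 2 (Small scores).** For a constant $\rho>0$, we have $\|z_t\|\le\rho$ for all $t$.

Fix a horizon $n\in(0,\infty]$, and put $h_0=n$ and
$$h_t=(n-E_1-\dots-E_t)_+,\qquad \ell_t=\min(E_t,h_{t-1}),\qquad x_t=z_t\mathbb 1\{E_t<h_{t-1}\}.$$
Thus $h_t$ is the time left after round $t$, and $\ell_t$ is the time spent on that round. The estimand is
$$\Theta=\sum_{t=1}^T\ell_t\mu_t,\qquad \mu_t=\mathbb E[z_t\mid\mathcal F_{t-1}].$$
If $n$ is slightly below $T$, then $\sum_t\ell_t=n$ with high probability. A constant conditional mean $\mu$ then gives $\Theta=n\mu$. In Section 4.4 we choose the scores so that $\Theta$ determines the value of a learned policy.

We write $d_{\rm TV}$ for total variation distance, $\varphi_b$ for the $\mathcal N(0,b)$ density, and $\preceq$ for the positive semidefinite order. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences.

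## 3 The completion method

Suppose that we could draw a multiplier $\omega$ and a bounded *charge* $v$ such that
$$\mathbb E\exp(i\omega s+vs^2/2)=1+is\qquad\text{for all }s\in\mathbb R.\tag{1}$$
Form $\sum_t\omega_tx_t$ with independent copies, and add Gaussian noise with covariance $I-\sum_tv_tx_tx_t^\top$. Given the data, the result would have characteristic function
$$e^{-\|u\|^2/2}\prod_t(1+iu^\top x_t).$$
This expression is affine in each observation. Averaging it over one observation therefore involves only the conditional mean. Conditional variances and higher moments, through which adaptivity distorts the usual estimators, do not enter.

No probability law satisfies (1) with bounded $v$, but suitable signed measures do. The following law is exponentially close to such a measure and leaves almost every observation untouched.

**Definition 1 (The multiplier law).** For $b\ge16$, let $q=8b^{-3/2}$ and
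$$f(\omega)=\Big(1+\frac\omega b\Big)\varphi_b(\omega)-(1-q)\varphi_{b-1}(\omega-1),\qquad p_a(\tau)=\frac{a}{\sqrt{2\pi\tau^3}}\,e^{-(a-\tau)^2/(2\tau)}.$$
The law $\nu$ of $(\omega,v)$ is the sum of three parts:

- an atom of mass $1-q$ at $(1,1)$;
- the density $f(\omega)$ on the points $(\omega,b)$ with $\omega\ge0$;
- the density $g(\tau)=\int_0^\infty\sqrt b\,f(-a\sqrt b)\,p_a(\tau)\,da$ on the points $(-\tau\sqrt b,\ b+b\tau)$ with $\tau>0$.

Lemma 1 in the Appendix shows that $\nu$ is a probability measure. Given a slack $\epsilon\in(0,1)$, we take $b=(8C_0/\epsilon)^2$, where $C_0$ is the universal constant in that lemma.

> **Algorithm 1: Gaussian completion**
>
> **Input:** scores $z_t$, clock $E_t$, horizon $n$, slack $\epsilon$.
>
> 1. Independently of $\mathcal F_T$, draw i.i.d. pairs $(\omega_t,v_t)\sim\nu$ and an independent $\zeta\sim\mathcal N(0,I_d)$.
> 2. Return
> $$Y=\sum_{t=1}^T\omega_tx_t+\Big(I-\sum_{t=1}^Tv_tx_tx_t^\top\Big)_+^{1/2}\zeta,$$
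> where the subscript $+$ replaces negative eigenvalues by zero.

The algorithm needs one pass through the scores and one matrix square root.

## 4 Statistical inference after completion

### 4.1 Finite-sample normality

Define the observable *budget event*
$$\mathcal B=\Big\{\sum_tx_tx_t^\top\preceq(1-\epsilon)I\Big\}.$$

**Theorem 1 (Finite-sample normality).** *Under Assumptions 1 and 2, let $\delta=CT\exp(-c\epsilon^3/\rho^2)$. For every $d$ and every Borel set $S\subseteq\mathbb R^d$,*
$$\mathbb P(Y-\Theta\in S,\ \mathcal B)\le\mathcal N(0,I_d)(S)+\delta.$$
*Consequently, $d_{\rm TV}\big(Y-\Theta,\ \mathcal N(0,I_d)\big)\le\delta+\mathbb P(\mathcal B^c)$.*

The proof is in Appendix S1. A martingale central limit theorem needs the sum of outer products to be close to a target. Here it need only stay below the target, by a margin that may be random and correlated with the estimation error. Unbounded scores add a Lindeberg term.

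**Corollary 1 (Unbounded scores).** *Suppose that Assumption 1 holds and the scores are square integrable. For every $\rho>0$, with $\delta$ as above,*
$$d_{\rm TV}\big(Y-\Theta,\mathcal N(0,I_d)\big)\le2\delta+2\mathbb P(\mathcal B^c)+\frac2{\rho^2}\sum_t\mathbb E\big[\|z_t\|^2\mathbb 1\{\|z_t\|>\rho\}\big].$$

The proof is in Appendix S2.

Next, let $\Gamma_t$ be a vector of scores with $\mathbb E[\Gamma_t\mid H_{t-1}]=\theta$, such as weighted or doubly robust scores for several fixed policies.

**Corollary 2 (Pivots under any algorithm).** *Let the matrices $W_t$ and vectors $\tilde\theta_t$ be functions of $H_{t-1}$. Suppose that $z_t=W_t(\Gamma_t-\tilde\theta_t)$ satisfies $\|z_t\|\le\rho$ and $\sum_tz_tz_t^\top\preceq(1-\epsilon)I$. With $n=\infty$, the vector*
$$Y-\sum_tE_tW_t(\theta-\tilde\theta_t)$$
*is within $\delta$ of the standard normal law in total variation.*

This is Theorem 1 with $\ell_t=E_t$ and $\mathbb P(\mathcal B)=1$. The analyst can always enforce the budget, by setting $W_t=0$ once $\sum_{s<t}z_sz_s^\top\not\preceq(1-\epsilon-\rho^2)I$. The resulting confidence sets have coverage within $\delta$ of the nominal level on both sides, whether or not the weights stabilize the variance.

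### 4.2 Reduction to the normal means model

**Assumption 3 (Covariance envelope).** The scores $\Gamma_t\in\mathbb R^d$ are functions of $H_t$ with $\mathbb E[\Gamma_t\mid H_{t-1}]=\theta$. For a known positive definite $\Sigma$ and a known $D\ge1$, almost surely,
$$\frac1T\sum_{t=1}^T\operatorname{Cov}(\Gamma_t\mid H_{t-1})\preceq\Sigma,\qquad \max_t\Gamma_t^\top\Sigma^{-1}\Gamma_t\le D.$$

**Theorem 2 (Reduction to normal means).** *For every $\epsilon\in(0,1]$, there is a randomized estimator $\hat\theta$, computed from the scores, $\Sigma$ and $\epsilon$, such that under Assumption 3,*
$$d_{\rm TV}\Big(\hat\theta,\ \mathcal N\big(\theta,(1+\epsilon)\Sigma/T\big)\Big)\le\delta_D:=C(T+d)\exp(-c\epsilon^3T/D).$$

The proof is in Appendix S3. The covariance is $1+\epsilon$ times that of the mean of $T$ independent scores with covariance $\Sigma$. Up to $\delta_D$, the law of $\hat\theta$ depends on the algorithm and the reward distributions only through $\theta$.

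For example, divide the contexts into $G$ equally likely groups, and suppose that all propensities are at least $\kappa$. Let the $(g,a)$ coordinate of $\Gamma_t$ be
$$\mathbb 1\{X_t\text{ is in group }g,\ A_t=a\}\,R_t/\hat\pi_{t-1}(X_t,a).$$
Then $d=GK$, and the value of every policy that is constant within groups is linear in $\theta$. Assumption 3 holds for every such algorithm, with $\Sigma=I/(G\kappa)$ and $D=G/\kappa$. Both $\epsilon$ and $\delta_D$ can tend to zero as soon as $G=o(\kappa T/\log T)$.

The reduction allows the full sample to be used both for choosing a policy and for evaluating it.

**Corollary 3 (Learning and evaluation from one sample).** *Under Assumption 3, let $\Pi$ be a finite class of policies with values $V(\pi)=a_\pi^\top\theta$ for known $a_\pi\ne0$. Let $F:\mathbb R^d\to\Pi$ be any measurable learning rule. There is a confidence set, computed from $\hat\theta$, that covers $V(F(\hat\theta))$ with probability within $\delta_D$ of $1-\alpha$.*

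To see this, work first in the normal model. Condition on $F(\hat\theta)=\pi$ and on the component of $\hat\theta$ independent of $a_\pi^\top\hat\theta$. Then $a_\pi^\top\hat\theta$ follows a normal law with location $V(\pi)$ and known scale, restricted to a known set. Inverting its distribution function gives coverage exactly $1-\alpha$ (Fithian et al., 2014; Andrews et al., 2024). By Theorem 2, the actual coverage differs by at most $\delta_D$.

### 4.3 Optimality

**Theorem 3 (The price of normality).** *There are universal constants $c_0,C>0$ with the following property. Let $0<\epsilon\le c_0$ and $6\le D\le c_0^3T$. Suppose that a randomized estimator satisfies*
$$d_{\rm TV}\big(\hat\theta,\ \mathcal N(\theta,(1+\epsilon)/T)\big)\le\delta$$
*whenever $\Gamma_1,\dots,\Gamma_T$ are i.i.d. on $\{0,\sqrt D\}$ with mean $\theta$ and variance at most one. Then*
$$\delta\ge\exp\big\{-C(1+\epsilon^3T/D)\log(T/D)\big\}.$$

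The proof is in Appendix S4. These laws satisfy Assumption 3 with $\Sigma=1$. The bound extends to every $d$ by considering one coordinate.

Suppose that $d\le T$. For $\epsilon$ and $\delta$ to vanish together, $D=o(T)$ is necessary and $D=o(T/\log T)$ is sufficient. In the latter regime, with $D\ge6$ and $k$ a sufficiently large constant, the smallest inflation $\epsilon^*$ that achieves accuracy $T^{-k}$ satisfies
$$(D/T)^{1/3}\le\epsilon^*\le C\,(kD\log T/T)^{1/3}.$$

### 4.4 On-policy evaluation

Assume only that $\hat\pi_t(x,a)\ge\kappa>0$ for all $t<T$, $x$ and $a$. Fix an integer $1\le m\le T/4$ and $\epsilon\in(0,1/2]$. We evaluate $\hat\pi_{T-m}$, the policy learned from all but a short final batch.

Let $\bar R$ and $s^2$ be the empirical mean and variance of the first $m$ rewards. Start the clock after round $m$, with $h_m=n=T-3m/2$. We use the telescoping weights of Jia et al. (2024), measured in clock time:
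$$w_t=\frac{\hat\pi_m}n+\sum_{k=m+1}^{\min(t,T-m)}\frac{\hat\pi_k-\hat\pi_{k-1}}{\max(h_k,m/4)},\qquad g_t=\frac{w_{t-1}(X_t,A_t)}{\hat\pi_{t-1}(X_t,A_t)}(R_t-\bar R).$$

**Definition 2 (The completed cram interval).** For $j\ge0$, let
$$\sigma_j^2=\frac{2^j(s^2+\epsilon)}{(1-\epsilon)T},$$
and let $J$ be the smallest $j$ with $\sum_{t>m}g_t^2\le(1-\epsilon)\sigma_j^2$. Apply Algorithm 1 to $z_t=g_t/\sigma_J$ for $t>m$, and set $\widehat V=\bar R+\sigma_JY$. With $\alpha_0=(1-\epsilon)\alpha$ and $\alpha_j=\epsilon\alpha/\{j(j+1)\}$ for $j\ge1$, report
$$\mathcal I=\big[\widehat V\pm\sigma_J\Phi^{-1}(1-\alpha_J/2)\big].$$

Write $\|\pi\|_1=\sum_a\mathbb E_X|\pi(X,a)|$ and $Q_t=\|\hat\pi_t-\hat\pi_{t-1}\|_1$.

**Theorem 4 (On-policy evaluation without stability).** *Let $\delta_m=CT\exp(-c\epsilon^4\kappa^2m^2/T)$.*

*(a) For every bandit algorithm with propensities at least $\kappa$,*
$$\mathbb P\{V(\hat\pi_{T-m})\in\mathcal I\}\ge1-\alpha-\delta_m,$$
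$$d_{\rm TV}\Big(\frac{\widehat V-V(\hat\pi_{T-m})}{\sigma_J},\ \mathcal N(0,1)\Big)\le\delta_m+\mathbb P(J>0).$$

*(b) Suppose also that $\mathbb E Q_t=O(t^{-1-\xi})$ and $\kappa\asymp T^{-\eta}$, where $0\le\eta<\min(\xi,1/2)$. Take $\epsilon=1/\log T$ and $m=\lceil\kappa^{-1}\sqrt T\log^3T\rceil$. Then $\delta_m$ decays faster than any power of $T$, $\mathbb P(J=0)\to1$, and*
$$T\sigma_J^2\xrightarrow{p}\sigma_\infty^2,\qquad\frac{\widehat V-V(\hat\pi_T)}{\sigma_J}\xrightarrow{d}\mathcal N(0,1).$$
*Here $\sigma_\infty^2$ is the variance of the reward under the possibly random limit of $\hat\pi_t$.*

The proof is in Appendix S5. The condition on $Q_t$ in part (b) is the stability condition of Jia et al. (2024). By their Lemma 2, their asymptotic variance also reduces to $\sigma_\infty^2$. The guarantee in part (a) therefore has no asymptotic cost in length.

## 5 Concluding remarks

Normal inference after an adaptive experiment does not require the algorithm to stabilize or the dimension to be small. Small scores and an upper bound on their accumulated variance suffice, and the variance cost is determined up to logarithms.

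The method has limitations. The estimator is randomized, and exponential accuracy is proved for bounded scores. The budget must be set in advance or from initial rounds, and any unused part is filled with noise. Efficiency in Theorem 2 is thus relative to the stated envelope. The finite-sample guarantee in Theorem 4 concerns $\hat\pi_{T-m}$ and reaches $\hat\pi_T$ only asymptotically. Finally, our constants are not optimized and we report no numerical experiments, so performance at moderate sample sizes remains to be studied.

## References

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics* 139.

Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

Beskos, A., Papaspiliopoulos, O., Roberts, G. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B* 68.

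Bibaut, A., Dimakopoulou, M., Kallus, N., Chambaz, A. and van der Laan, M. (2021). Post-contextual-bandit inference. *NeurIPS*.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Annals of Probability* 10.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Brown, L., Carter, A., Low, M. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Annals of Statistics* 32.

Cattaneo, M., Masini, R. and Underwood, W. (2025). Yurinskii's coupling for martingales. *Annals of Statistics* 53.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

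Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Guo, Y. and Xu, Z. (2026). Statistical inference for misspecified contextual bandits. arXiv:2606.22639.

Hadad, V., Hirshberg, D., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.

Halder, B., Sengupta, I., Chowdhury, K., Praharaj, S. and Khamaru, K. (2026). Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184.

Jia, Z., Imai, K. and Li, M. L. (2024). Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031.

Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Annals of Statistics* 11.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.

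Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Annals of Statistics* 21.

McLeish, D. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics* 24.

Pardeshi, K., Wilder, B. and Singh, A. (2025). OEUVRE: Online unbiased variance-reduced loss estimation. arXiv:2510.22744.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.

Romano, J. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics* 28.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

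Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability* 16.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2024). Anytime-valid off-policy inference for contextual bandits. *ACM/IMS Journal of Data Science* 1.

Zhan, R., Hadad, V., Hirshberg, D. and Athey, S. (2021). Off-policy evaluation via adaptive weighting with data from contextual bandits. *KDD*.

Zhang, K., Janson, L. and Murphy, S. (2020). Inference for batched bandits. *NeurIPS*.

# Supplementary Appendix

We use four standard inequalities.

**(I1)** For independent symmetric random matrices $M_t$ and $\lambda>0$ (Tropp, 2012),
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_tM_t\Big)\ge y\Big\}\le e^{-\lambda y}\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{\lambda M_t}\Big).$$

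**(I2)** For symmetric $d\times d$ martingale differences with $M_t\preceq LI$ and $\sum_t\mathbb E[M_t^2\mid\mathcal F_{t-1}]\preceq\sigma^2I$ (Tropp, 2011),
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_tM_t\Big)\ge y\Big\}\le d\exp\Big(-\frac{y^2}{2\sigma^2+2Ly/3}\Big).$$

**(I3)** A sum of $k$ Euclidean martingale differences of norm at most $L$ has norm at least $y$ with probability at most $2\exp\{-y^2/(2kL^2)\}$ (Pinelis, 1994).

**(I4)** For $0<y\le T$,
$$\mathbb P\Big\{\max_{k\le T}\Big|\sum_{t\le k}(E_t-1)\Big|\ge y\Big\}\le2e^{-y^2/(4T)}.$$
This follows from Doob's inequality and the bound $\mathbb Ee^{\lambda(E_t-1)}\le e^{\lambda^2}$ for $|\lambda|\le1/2$.

## S1 Proof of Theorem 1

The proof rests on the following lemma, which is proved in Appendix S6.1. The norm of a signed measure is its total variation norm.

**Lemma 1.** *There is a universal $C_0\ge1$ such that the following hold for all $b\ge16$.*

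*(a) The measure $\nu$ is a probability measure, and $\int_{\{v>1\}}e^{v/(2b)}\,d\nu\le C_0b^{-3/2}$.*

*(b) For every $\bar v\ge b$, there is a finite signed measure $\bar\nu$ on $\mathbb R\times[1,\bar v]$ with*
$$\int e^{i\omega s+vs^2/2}\,d\bar\nu=1+is\quad(s\in\mathbb R),\qquad\|\bar\nu-\nu\|\le C_0e^{-\bar v/(2b)}.$$

Take $\bar v=\epsilon/(2\rho^2)$. If $\bar v<b$, then $\epsilon^3/\rho^2$ is bounded by a universal constant, and the theorem is trivial for large $C$. So assume that $\bar v\ge b$.

**Step 1: A stopped error is exactly normal under signed multipliers.** Define
$$N_t=\mathbb 1\Big\{\sum_{k<t}v_kx_kx_k^\top\preceq(1-\epsilon/2)I\Big\},$$
$$Z=\sum_tN_t(\omega_tx_t-\ell_t\mu_t)+\Big(I-\sum_tN_tv_tx_tx_t^\top\Big)_+^{1/2}\zeta.$$
Let $\mathbb Q$ be the finite signed measure obtained from $\mathbb P$ by replacing the multiplier law $\nu^{\otimes T}$ with $\bar\nu^{\otimes T}$. On its support, $v_t\|x_t\|^2\le\epsilon/2$. Since $N_t$ is nonincreasing, it follows that $\sum_tN_tv_tx_tx_t^\top\preceq I$. Integrating over $\zeta$ gives
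$$\int e^{iu^\top Z}\,d\mathbb Q=e^{-\|u\|^2/2}\int\prod_{t=1}^T\exp\Big[N_t\Big\{i\omega_tu^\top x_t+\tfrac12v_t(u^\top x_t)^2-i\ell_tu^\top\mu_t\Big\}\Big]\,d\mathbb Q.$$

The integrand is bounded, so Fubini's theorem applies. By Lemma 1(b), integrating over $(\omega_T,v_T)$ turns the last factor into
$$1-N_T+N_T(1+iu^\top x_T)\,e^{-i\ell_Tu^\top\mu_T}.$$
For fixed earlier multipliers, $N_T$ and all earlier factors are $\mathcal F_{T-1}$-measurable. Write $a=u^\top\mu_T$ and $h=h_{T-1}$. Assumption 1 yields
$$\mathbb E\big[(1+iu^\top x_T)e^{-ia\ell_T}\mid\mathcal F_{T-1}\big]=\int_0^h(1+ia)e^{-(1+ia)y}\,dy+e^{-(1+ia)h}=1,$$
where the last exponential is zero if $h=\infty$.

The last factor therefore integrates to one. Repeating the argument for $t=T-1,\dots,1$ gives $\int e^{iu^\top Z}d\mathbb Q=e^{-\|u\|^2/2}$. A finite signed measure is determined by its Fourier transform, so the image of $\mathbb Q$ under $Z$ is $\mathcal N(0,I_d)$.

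**Step 2: Returning to the actual multipliers.** Put $\beta=\|\bar\nu-\nu\|$. Then $\|\mathbb Q-\mathbb P\|\le(1+\beta)^T-1$, which is at most $2T\beta$ when $T\beta\le1$. Whether or not $T\beta\le1$, it follows that
$$d_{\rm TV}\big(Z,\mathcal N(0,I_d)\big)\le2T\beta\le2C_0T\exp\Big(-\frac{\epsilon}{4b\rho^2}\Big).\tag{S1}$$

**Step 3: Stopping is unlikely on $\mathcal B$.** Condition on $\mathcal F_T$ and suppose that $\mathcal B$ holds. The matrices $M_t=(v_t-1)x_tx_t^\top$ are independent. They act on the span of $x_1,\dots,x_T$, which has dimension at most $T$.

Let $\lambda=1/(2b\rho^2)$. By convexity of the exponential and Lemma 1(a),
$$\mathbb Ee^{\lambda M_t}\preceq I+\frac{\mathbb Ee^{(v-1)/(2b)}-1}{\rho^2}\,x_tx_t^\top\preceq I+\frac{C_0}{b^{3/2}\rho^2}\,x_tx_t^\top.$$
Since $C_0b^{-1/2}=\epsilon/8$ and $\sum_tx_tx_t^\top\preceq I$, inequality (I1) gives
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_tM_t\Big)\ge\frac\epsilon2\ \Big|\ \mathcal F_T\Big\}\le T\exp\Big(-\frac{\epsilon}{8b\rho^2}\Big).\tag{S2}$$

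Outside this event, $\sum_tv_tx_tx_t^\top\preceq(1-\epsilon/2)I$. Then every $N_t$ equals one and $Z=Y-\Theta$. Adding (S1) and (S2), and recalling that $b=(8C_0/\epsilon)^2$, proves the theorem. $\square$

## S2 Proof of Corollary 1

We may assume that $\rho^2\le\epsilon$, since otherwise $\delta\ge1$ for large $C$. Let
$$L=\rho^{-2}\sum_t\mathbb E\big[\|z_t\|^2\mathbb 1\{\|z_t\|>\rho\}\big].$$
Define $Y'$, $\Theta'$ and $\mathcal B'$ from the scores $z_t\mathbb 1\{\|z_t\|\le\rho\}$, using the same randomness. Then $\mathcal B\subseteq\mathcal B'$ and $\mathbb P(Y\ne Y')\le L$. Since $\ell_t\le E_t$, we also have $\mathbb E\|\Theta-\Theta'\|\le\rho L$.

Condition on everything except $\zeta$. By (S2), outside an event of probability at most $\mathbb P(\mathcal B^c)+\delta$, the vector $Y'$ is normal with covariance at least $(\epsilon/2)I$. Shifting such a law by $\Theta-\Theta'$ moves it by at most $\|\Theta-\Theta'\|/\sqrt\epsilon$ in total variation. Hence
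$$d_{\rm TV}(Y'-\Theta,\ Y'-\Theta')\le\mathbb P(\mathcal B^c)+\delta+L.$$
Theorem 1 for $Y'-\Theta'$ and the triangle inequality finish the proof. $\square$

## S3 Proof of Theorem 2

After a linear transformation, we may take $\Sigma=I$. Put $\epsilon'=\epsilon/30$. We may assume that $\epsilon'^3T\ge D$, since otherwise the bound is trivial.

Let $\tilde\theta$ be the mean of the first $t_0=\lceil\epsilon'T\rceil\le2\epsilon'T$ scores. Apply Algorithm 1 to the remaining rounds, with slack $\epsilon'$ and
$$z_t=\frac{\Gamma_t-\tilde\theta}{s},\qquad s^2=\frac{(1+2\epsilon')T}{1-\epsilon'},\qquad n=(1-3\epsilon')T.$$
Assumption 2 holds with $\rho^2=4D/T$.

By (I3), $\|\tilde\theta-\theta\|^2\le\epsilon'$ except with probability $2\exp\{-\epsilon'^2T/(8D)\}$. Condition on an initial segment with this property, and let $G_t=(\Gamma_t-\tilde\theta)(\Gamma_t-\tilde\theta)^\top$. Then $0\preceq G_t\preceq4DI$, and
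$$\sum_{t>t_0}\mathbb E[G_t\mid H_{t-1}]\preceq(1+\epsilon')TI,\qquad\sum_{t>t_0}\mathbb E[G_t^2\mid H_{t-1}]\preceq8DTI.$$
By (I2), $\sum_{t>t_0}G_t\preceq(1+2\epsilon')TI$ except with probability $d\exp\{-\epsilon'^2T/(20D)\}$. This matrix inequality implies $\mathcal B$.

At least $n+\epsilon'T$ rounds remain after $t_0$. By (I4), the clock runs out except with probability $2e^{-\epsilon'^2T/4}$. In that case $\Theta=n(\theta-\tilde\theta)/s$, and so
$$\tilde\theta+\frac snY-\theta=\frac sn(Y-\Theta).$$
By Theorem 1, the law of $\tilde\theta+sY/n$ is within $\delta_D$ of $\mathcal N(\theta,(s/n)^2I)$. Finally,
$$\frac{s^2}{n^2}\le\frac{1+2\epsilon'}{(1-7\epsilon')T}\le\frac{1+\epsilon}T.$$
Adding independent Gaussian noise to make up the difference in variance defines $\hat\theta$. $\square$

## S4 Proof of Theorem 3

We show that an accurate estimator nearly determines the characteristic function of its difference from the sample mean, and that no random variable has this characteristic function. The following lemma is proved in Appendix S6.2.

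**Lemma 2.** *Let $N\ge1$, $r\ge1$ and $|x|\le r$. Let $y_0,\dots,y_N$ divide a segment of length one in the closed complex unit disc into $N$ equal parts. There are weights $l_k$ with $\sum_k|l_k|\le(4er)^N$ such that every $F$ holomorphic near the disc $|w|\le5r$ satisfies*
$$\Big|F(x)-\sum_kl_kF(y_k)\Big|\le2^{-N}\max_{|w|\le5r}|F(w)|.$$

**Setup.** We may assume that $0<\delta<1$. Let $p\le1/4$ solve $p(1-p)=1/D$, and put $\rho=\sqrt{D/T}$. Let $\mathbb P_0$ be the law under which $\Gamma_t=\sqrt D$ with probability $p$, and let $\theta_0=p\sqrt D$. Define
$$S=T^{-1/2}\sum_t(\Gamma_t-\theta_0),\qquad Y=\sqrt T(\hat\theta-\theta_0),$$
$$\psi(w)=\log\mathbb E_0e^{wS}=T\big[\log\{1+p(e^{\rho w}-1)\}-p\rho w\big].$$
On $|w|\le1/\rho$, the function $\psi$ is holomorphic and bounded by $C/\rho^2$. Moreover,
$$\psi(0)=\psi'(0)=0,\qquad\psi''(0)=1,\qquad\gamma:=\psi'''(0)=(1-2p)\rho\in[\rho/2,\rho].$$
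Cauchy's estimates give, for $|w|\le1/(2\rho)$,
$$\Psi(w):=\psi(-w)+w\psi'(-w)+\frac{1+\epsilon}2w^2=\frac\epsilon2w^2+\frac\gamma3w^3+O(\rho^2|w|^4).\tag{S3}$$

Adding independent Gaussian noise to $\hat\theta$ increases $\epsilon$ without increasing $\delta$. Since $\gamma^{2/3}\le c_0$, we may replace $\epsilon$ by $\max(\epsilon,\gamma^{2/3})$. Thus $M:=\epsilon^3/\gamma^2\ge1$.

**Step 1: The law of $Y-S$.** For real $|t|\le1$, define
$$\Delta_t(w)=\mathbb E_0e^{wS+itY}-\exp\{\psi(w)+it\psi'(w)-(1+\epsilon)t^2/2\}.$$
For small $c_0$, this function is holomorphic and bounded by $C$ on $|w|\le5$.

For $w\in[-1,0]$, tilting $\mathbb P_0$ by $e^{wS}$ gives i.i.d. scores with success probability at most $p$. Their variance is at most one, and their mean satisfies $\sqrt T(\theta-\theta_0)=\psi'(w)$. The hypothesis of the theorem therefore gives $|\Delta_t(w)|\le2\delta e^{\psi(w)}\le C\delta$.

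Lemma 2 with $r=1$ now yields $|\Delta_t(-it)|\le C2^{-N}+C\delta(4e)^N$. Taking $N=\lceil\tfrac14\log(1/\delta)\rceil$, we obtain
$$\big|\mathbb E_0e^{it(Y-S)}-e^{\Psi(it)}\big|\le C\delta^{1/6}\qquad(|t|\le1).\tag{S4}$$

**Step 2: A negative variance.** Let $x=-\epsilon/\gamma$ and $r=|x|\ge1$. For small $c_0$, we have $10r\le1/(2\rho)$. Equation (S3) then gives
$$\Psi(x)=M\{\tfrac16+O(\epsilon)\}\ge0,\qquad\Psi(2x)=M\{-\tfrac23+O(\epsilon)\}\le-\tfrac12,\qquad\max_{|w|\le10r}|\Psi(w)|\le CM.$$

For a new value of $N$, apply Lemma 2 at $x$ with the nodes $y_k=i(k/N-1/2)$, and set
$$U=\sum_kl_ke^{y_k(Y-S)}.$$
The function $F(w)=\sum_kl_ke^{\Psi(y_k+w)}$ is within $2^{-N}e^{CM}$ of $e^{\Psi(x+w)}$ on $|w|\le5r$. Because $x$ is real, Lemma 2 also holds for the conjugate nodes and weights. Applying that version to $F$ gives
$$\Big|\sum_{k,j}l_k\bar l_je^{\Psi(y_k+\bar y_j)}-e^{\Psi(2x)}\Big|\le3\cdot2^{-N}e^{CM}.$$

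Each $y_k$ and each $y_k+\bar y_j$ lies in $i[-1,1]$. By (S4), both $|\mathbb E_0U-e^{\Psi(x)}|$ and $\big|\mathbb E_0|U|^2-e^{\Psi(2x)}\big|$ are at most
$$3\cdot2^{-N}e^{CM}+C\delta^{1/6}(4er)^{2N}.$$
Choose $N=\lceil C'M\rceil$ so that the first term is at most $1/20$. If the second term were also at most $1/20$, we would have
$$|\mathbb E_0U|^2\ge0.81>e^{-1/2}+0.1\ge\mathbb E_0|U|^2,$$
which is impossible. Hence $\delta\ge c(4er)^{-12N}$.

We have $r\le1/\rho$, and $M\le1+4\epsilon^3T/D$ in terms of the original $\epsilon$. The theorem follows. $\square$

## S5 Proof of Theorem 4

Let $\mathcal G$ be the event that $\big|\sum_{k=m+1}^t(E_k-1)\big|\le m/4$ for all $m<t\le T$. By (I4), $\mathbb P(\mathcal G^c)\le2e^{-m^2/(64T)}$. On $\mathcal G$, we have $h_T=0$ and
$$h_t\ge\frac{T-t}4\ge\frac m4,\qquad n-h_t\le t\qquad(m\le t\le T-m).\tag{S5}$$

**Part (a).** Put $c_t=1/\max(h_t,m/4)$ and $t'=\min(t,T-m)$. The sequence $c_t$ is nondecreasing, with $c_m=1/n$. Summation by parts gives
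$$w_t=c_{t'}\hat\pi_{t'}-\sum_{k=m}^{t'-1}(c_{k+1}-c_k)\hat\pi_k.$$
Thus $|w_t|\le c_{t'}\le4/m$ and $|g_t|\le4/(m\kappa)$.

Let $\mathcal F_t$ be generated by $H_t$ and the clock through round $t$. Since $\sum_aw_t(x,a)=1/n$,
$$\mathbb E[g_t\mid\mathcal F_{t-1}]=V(w_{t-1})-\bar R/n.$$
On $\mathcal G$, we have $\sum_{t>k}\ell_t=h_k$ for every $k\ge m$. Together with (S5), this gives
$$\sum_{t>m}\ell_tw_{t-1}=\hat\pi_m+\sum_{k=m+1}^{T-m}(\hat\pi_k-\hat\pi_{k-1})=\hat\pi_{T-m}.$$

For each fixed $j$, let $Y_j$, $\Theta_j$ and $\mathcal B_j$ correspond to the scores $g_t/\sigma_j$. These scores satisfy Assumption 1, and Assumption 2 holds with $\rho_j^2=16T/(2^j\epsilon\kappa^2m^2)$. On $\{J=j\}\cap\mathcal G$, the event $\mathcal B_j$ holds and
$$\frac{\widehat V-V(\hat\pi_{T-m})}{\sigma_J}=Y_j-\Theta_j.$$
By Theorem 1, the probability of noncoverage is at most
$$\mathbb P(\mathcal G^c)+\sum_{j\ge0}\Big\{\alpha_j+CT\exp(-c2^j\epsilon^4\kappa^2m^2/T)\Big\}.$$

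We may assume that $\epsilon^4\kappa^2m^2\ge T$, since otherwise $\delta_m\ge1$ for large $C$. As $\sum_j\alpha_j=\alpha$, the last display is at most $\alpha+\delta_m$. The total variation bound follows in the same way from the term $j=0$.

**Part (b).** Here constants may depend on the algorithm and the exponents. We may assume that $\xi\le1/2$. The claim about $\delta_m$ holds because $\epsilon^4\kappa^2m^2/T\ge\log^2T$.

Since $\sum_t\mathbb EQ_t<\infty$, the policies converge almost surely in $\|\cdot\|_1$ to a limit $\hat\pi_\infty$, with $\mathbb E\|\hat\pi_t-\hat\pi_\infty\|_1=O(t^{-\xi})$. Subtract conditional means from $R_t$ and $R_t^2$, and use the orthogonality of martingale differences. This shows that their averages over the first $N$ rounds are within $O_p(N^{-\xi})$ of the corresponding moments under $\hat\pi_\infty$. Hence
$$s^2=\sigma_\infty^2+O_p(m^{-\xi}),\qquad\frac1T\sum_{t\le T}(R_t-\bar R)^2=\sigma_\infty^2+O_p(m^{-\xi}).\tag{S6}$$

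Condition on a clock in $\mathcal G$. This does not change the law of the bandit data. Define
$$\tilde w_t=w_t-\frac{\hat\pi_t}n=\sum_{k=m+1}^{t'}\Big(c_k-\frac1n\Big)(\hat\pi_k-\hat\pi_{k-1})-\frac1n\sum_{k=t'+1}^t(\hat\pi_k-\hat\pi_{k-1}).$$
By (S5), we have $0\le c_k-1/n\le4k/\{n(T-k)\}$ for $k\le T-m$, and $|\tilde w_t|\le8/(T-t')$. Therefore
$$\mathbb E\|\tilde w_t\|_1\le\frac CT\sum_{k<T}\frac{k^{-\xi}}{T-k}+CT^{-1-\xi}\le CT^{-1-\xi}\log T.$$
It follows that
$$\mathbb E\sum_{t>m}\Big(g_t-\frac{R_t-\bar R}n\Big)^2\le\frac1\kappa\sum_{t=m}^{T-1}\frac{8\,\mathbb E\|\tilde w_t\|_1}{T-t'}\le CT^{\eta-\xi-1}\log^2T.$$

Combine this bound with (S6), the triangle inequality, and $m/T=O(T^{\eta-1/2}\log^3T)$. We obtain $T\sum_{t>m}g_t^2\le s^2+O_p(T^{-c})$ for some $c>0$. Since $\epsilon=1/\log T$, we conclude that $\mathbb P(J=0)\to1$ and that $T\sigma_J^2\to\sigma_\infty^2$ in probability.

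Finally,
$$\mathbb E|V(\hat\pi_T)-V(\hat\pi_{T-m})|=O(mT^{-1-\xi})=O(T^{\eta-\xi-1/2}\log^3T),$$
whereas $\sigma_J\ge(T\log T)^{-1/2}$. Part (a) and Slutsky's theorem give the stated limit. $\square$

## S6 Proofs of the lemmas

### S6.1 Lemma 1

**Step 1: Bounds on $f$.** Put $\beta=1/(b-1)$ and $P(y)=e^{y-y^2/2}$. Direct calculation gives
$$\chi(y):=\frac{f(by)}{\varphi_b(by)}=1+y-(1-q)\,\gamma\,P(y)^{1+\beta},\qquad\gamma=\sqrt{1+\beta}\,e^{-\beta/2}\in[1-\beta^2/4,\,1].$$

For $y\ge2$, we have $P(y)\le1$, so $\chi(y)>0$. For $0\le y\le2$,
$$\log(1+y)-\log P(y)=\int_0^y\frac{s^2}{1+s}\,ds\ge\frac{y^3}9,\qquad\beta y-\frac{y^3}9\le\frac2{\sqrt3}\beta^{3/2}\le q.$$
These inequalities imply that $(1-q)P(y)^{1+\beta}\le1+y$. Thus $f\ge0$ on $[0,\infty)$.

Now let $y\le0$. The derivative of $(1+y)/P(y)$ is $y^2/P(y)$, and $P$ is increasing on $(-\infty,0]$. Hence
$$0\le P(y)-1-y=\int_y^0s^2\frac{P(y)}{P(s)}\,ds\le\frac{|y|^3}3.$$
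Using also $P(y)\le1$, we obtain
$$q(1+y)-\frac{|y|^3}3\le\chi(y)\le q+\frac{\beta^2}4+\beta\Big(|y|+\frac{y^2}2\Big).$$

For $a>0$, write $f_-(a)=\sqrt b\,f(-a\sqrt b)=\varphi_1(a)\chi(-a/\sqrt b)$, and let $k(a)=8-2a-a^3/3$. Since $b\ge16$, the last display yields
$$f_-(a)\ge b^{-3/2}k(a)\varphi_1(a),\qquad|f_-(a)|\le Cb^{-3/2}(1+a^3)\varphi_1(a).\tag{S7}$$

**Step 2: Positivity of $\nu$.** The function $k$ is decreasing and has a single zero $a_0>0$. Therefore $k(a)e^{-a^2/(2\tau)}\ge k(a)e^{-a_0^2/(2\tau)}$ for all $a>0$. Also,
$$\varphi_1(a)p_a(\tau)=\frac{e^{(1-\tau)/2}}{\sqrt{2\pi\tau^3}}\;a\,\varphi_1(a-1)\,e^{-a^2/(2\tau)}.$$
By (S7), $g(\tau)$ is thus at least a positive multiple of
$$\int_0^\infty a\,k(a)\varphi_1(a-1)\,da=8\,\mathbb EW_+-2\,\mathbb EW_+^2-\tfrac13\mathbb EW_+^4\ge8-4-\tfrac{10}3>0,$$
where $W\sim\mathcal N(1,1)$.

Let $B$ be a standard Brownian motion and $\tau_a=\inf\{\tau:B_\tau+\tau=a\}$. This hitting time is finite almost surely. It has density $p_a$ and satisfies $\mathbb Ee^{\tau_a/2}=e^a$. The total mass of $\nu$ is therefore $1-q+\int f=1$, so $\nu$ is a probability measure.

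By (S7),
$$\int_0^\infty|f_-(a)|\,\mathbb Ee^{\tau_a/2}\,da\le Cb^{-3/2}.\tag{S8}$$
The part of $\nu$ at $v=b$ has mass at most $q$. On the remaining part with $v>1$, we have $e^{v/(2b)}=e^{(1+\tau)/2}$. Together with (S8), this proves (a).

**Step 3: The signed measure.** The Fourier transform of $(1+\omega/b)\varphi_b(\omega)$ is $(1+is)e^{-bs^2/2}$. Hence
$$(1-q)e^{is+s^2/2}+\int_{\mathbb R}e^{i\omega s+bs^2/2}f(\omega)\,d\omega=1+is.$$
So the atom at $(1,1)$, together with the signed density $f$ on the whole line $v=b$, satisfies the identity in (b).

Move the mass at each point $(-a\sqrt b,\,b)$ with $a>0$ along the random path
$$(\omega_\tau,v_\tau)=\big(\sqrt b\,(B_\tau-a),\ b+b\tau\big),$$
until the time $\min(\tau_a,\ \bar v/b-1)$. Call the resulting signed measure $\bar\nu$. It is supported on $\mathbb R\times[1,\bar v]$. The process $\exp(i\omega_\tau s+v_\tau s^2/2)$ is a martingale that is bounded up to this time, so optional stopping preserves the identity.

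Running each path until $\tau_a$ instead produces exactly $\nu$. The two constructions differ only on paths with $\tau_a>\bar v/b-1$. By Markov's inequality and (S8),
$$\|\bar\nu-\nu\|\le2\int_0^\infty|f_-(a)|\,\mathbb P(\tau_a>\bar v/b-1)\,da\le Ce^{-\bar v/(2b)}.$$
This proves (b). $\square$

### S6.2 Lemma 2

Take the Lagrange weights $l_k=\prod_{j\ne k}(x-y_j)/(y_k-y_j)$. Since $|x-y_j|\le2r$ and $\prod_{j\ne k}|y_k-y_j|=k!(N-k)!/N^N$,
$$\sum_k|l_k|\le\frac{(2r)^NN^N2^N}{N!}\le(4er)^N.$$
Hermite's remainder formula states that
$$F(x)-\sum_kl_kF(y_k)=\frac1{2\pi i}\oint_{|w|=5r}\ \prod_{j=0}^N\frac{x-y_j}{w-y_j}\cdot\frac{F(w)}{w-x}\,dw.$$
On the contour, each factor of the product has modulus at most $1/2$, and $|w-x|\ge4r$. The right-hand side is therefore at most $\tfrac54\,2^{-N-1}\max|F|$ in modulus. $\square$
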